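# An exact law for task specialization in mixture-of-expert transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts (MoE) transformers can store each task in its own expert, but trained models do so only in part. We determine *how much specialization is unavoidable* when a model stores many independent tasks, each governed by a rule that generalizes across subjects. Let $\alpha$ be the active expert size divided by the complexity of one task, and $\lambda$ the total expert size divided by the complexity of all tasks. Let $\varphi$ be the active size spent on task-specialized experts, in the same units as $\alpha$, and $h$ the normalized entropy of routing within a task. We prove that, asymptotically, every accurate model satisfies
$$(1-\varphi)_+^2\le(\alpha-1-h)(\lambda-1),$$
whatever its depth, router or training algorithm. Conversely, whenever the inequality is strict, a single-layer MoE transformer meets all four values on linear relation tasks. In particular, specialized experts are forced exactly when $(\alpha-1)(\lambda-1)<1$.

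## 1 Introduction

The evidence on expert specialization is mixed. Some studies find experts devoted to narrow tasks (Herbst et al., 2026), while others find routing patterns that are hard to interpret (Wang et al., 2026). Paths through the experts appear to be more meaningful than single experts (Ye et al., 2026), and tokens use only a small fraction of the possible paths (Gu et al., 2026).

Nandakumar et al. (2026) ask for a theoretical explanation of task-expert specialization in a discrete model of language. They represent tasks by templates and key–value dictionaries, and construct a transformer with one expert per task, whose size is governed by the complexity of that task. This shows that specialization is possible. In their experiments, however, models trained without routing supervision reach similar accuracy with diffuse routing. This leaves open **when an accurate model has to specialize, and by how much**.

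**Our contributions.** We answer this question for dictionaries generated by rules.

- We prove the law in the abstract for arbitrary sparsely routed models (Theorem 4.2). It allows learned adaptive routing, shared weights, unbalanced loads and errors. For example, if the active and total sizes are both within a factor $1.5$ of the minimum, an average prompt uses at least half a task's worth of specialized experts.
- We show that the law is exact, using single-layer transformers with a linear router and ReLU experts (Theorem 4.3). When $(\alpha-1)(\lambda-1)>1$, every expert can fire equally often on every task.
- We show that the full set of active experts narrows the task down to a short list even in that case (Theorem 4.1). Avoiding specialization also requires many active experts (Theorem 4.4).

Section 2 discusses earlier work and Section 3 defines the setting. Section 4 states the results, and Section 5 and the Appendix prove them.

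## 2 Related work

### 2.1 Theoretical models for mixture-of-expert transformers

Chen et al. (2022) and Dikkala et al. (2023) show that particular training procedures learn cluster structure. Jelassi et al. (2025) study memorization with few active parameters. Boix-Adsera and Rigollet (2025) prove separations between MoE layers of different granularity, using the fact that a large set of inputs determines most of a linear map. Lemma A.1 is a discrete version of that idea. These works, and the construction of Nandakumar et al. (2026), do not bound the specialization of all accurate models.

### 2.2 Coded storage and private retrieval

Routing that hides the task from each expert resembles private information retrieval. There, the curve $(\alpha-1)(\lambda-1)=1$ appears as the trade-off between download and storage for a class of linear schemes (Chan et al., 2015) and for MDS-coded storage (Banawan and Ulukus, 2018). It also appears in node repair (Dimakis et al., 2010). Those retrieval results assume exact privacy and queries independent of the data. Our law covers the whole range of partial specialization, with routing that depends on the stored knowledge.

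Our construction adapts the interference alignment of zigzag codes (Tamo et al., 2013). It uses weak designs (Raz et al., 2002) to keep the number of experts quasi-polynomial.

### 2.3 Lower bounds for data structures

We treat experts as memory cells, as in Yao (1981). Theorem 4.1 is a direct-sum argument in the spirit of Pătraşcu and Thorup (2006), and Theorem 4.4 adapts the sampling argument of Katz and Trevisan (2000). Lemma 5.3 is a version of the main step in the spread lemma of Alweiss et al. (2021). It follows the entropy and resampling treatments of Tao (2020) and Mossel et al. (2022).

## 3 Preliminaries

Logarithms are in base 2, and $H$ and $I$ denote entropy and mutual information.

### 3.1 Data model for knowledge

There are $R$ tasks, a finite set $X$ of subjects and a finite set $Y$ of objects.

**Definition 3.1 (Knowledge dataset).** Let $\mathcal F$ be a family of dictionaries $X\to Y$. The *task complexity* is $C=\log|\mathcal F|$. A *dataset* is a tuple $\theta=(\theta_1,\dots,\theta_R)\in\mathcal F^R$. Task $r$ has its own template, which is filled with a subject $x$ and the object $\theta_r(x)$. The *prompt* $(r,x)$ is the part of this sentence before the object. Prompts are uniformly distributed.

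**Definition 3.2 (Generalizing rules).** The family $\mathcal F$ is *$(\eta,\gamma)$-generalizing* if, for every function $g:X\to Y\cup\{\bot\}$, at most $2^{\gamma C}$ members of $\mathcal F$ agree with $g$ on at least $\eta|X|$ subjects.

Thus correct answers on an $\eta$ fraction of the subjects reveal all but a $\gamma$ fraction of the rule.

**Example.** Many relations in language models are approximately linear maps on subject features (Hernandez et al., 2024). For $Q\ge2$, let $\mathcal L_{d,Q}$ consist of the maps $x\mapsto Mx$, where $x\in\{0,\dots,Q-1\}^d$ and $M\in\{0,\dots,Q-1\}^{d\times d}$. Here $C=d^2\log Q$. By Lemma A.1, this family is $(\eta,\gamma)$-generalizing with $\gamma=2\log(2/\eta)/\log|X|$.

### 3.2 Transformer models

**Definition 3.3 (Routed architecture).** A *weight setting* $w$ consists of shared weights $w_0\in\{0,1\}^S$ and experts $w_1,\dots,w_E\in\{0,1\}^B$. On a prompt $(r,x)$, a fixed deterministic procedure reads $w_0$, reads at most $k\ge1$ experts, and outputs an object. Each choice may depend arbitrarily on the prompt and on the weights already read. The set of experts read is the *route* $A(r,x)$. The architecture has *budgets* $\alpha,\lambda\ge1$ if
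$$kB\le\alpha C,\qquad EB\le\lambda RC .$$

This includes finite-precision MoE transformers of any depth. The number $k$ counts the distinct experts used over all layers and positions. Trained attention, embedding and router weights belong to $w_0$. *Frozen* weights, which do not depend on the dataset, are part of the procedure.

**Definition 3.4 (Specialization and route entropy).** The *firing rate* of expert $e$ on task $r$ is $p_r(e)=\Pr_x[e\in A(r,x)]$, and its *load* is $\sum_r p_r(e)$. The expert is *$\tau$-specialized for $r$* if
$$p_r(e)\ge\tau\qquad\text{and}\qquad p_r(e)\ge\tau\sum_{r'}p_{r'}(e).$$
The *specialization* and the *route entropy* of $w$ are
$$\varphi_\tau(w)=\frac{B}{RC}\sum_r\ \sum_{e\ \tau\text{-specialized for }r}p_r(e),\qquad h(w)=\frac{B}{RC}\sum_r\frac{H(A(r,x))}{\log R}.$$

A specialized expert fires on a $\tau$ fraction of the task's prompts, and receives a $\tau$ fraction of its traffic from that task. In our main results $\tau$ is a constant, while the chance level is $1/R$. For the route entropy, note that when $E/k$ is of order $R$, a freely chosen expert contributes about $\log R$ bits. So $h$ measures the active size that is chosen freely within a task.

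**Definition 3.5 (Admissibility).** Let $0<\delta<1/2$. An architecture with budgets $\alpha,\lambda$ is *$\delta$-admissible* for $\mathcal F$ if:

1. $\mathcal F$ is $(\delta(E+1)^{-k},\delta)$-generalizing;
2. $S\le\delta RC$;
3. $\min(B,C)\ge\delta^{-3}\log(2E+2)$ and $R^\delta\ge8\lambda^2/\delta$.

A weight setting *fits* $\theta$ if it errs on at most a $\delta$ fraction of the prompts.

For linear relations, the first condition holds when a subject carries many more bits than the name of a route. The second says that most knowledge resides in the experts. The third says that experts and tasks are large and that tasks are numerous.

Some form of the first condition is needed. If $\mathcal F$ contains all lookup tables, split the subjects into $R$ equal classes and let one expert hold all entries for each class. Then $\alpha=\lambda=1$, and no expert is specialized for any $\tau>1/R$. Size constraints alone therefore cannot force specialization for arbitrary dictionaries.

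## 4 Theoretical results

### 4.1 Preliminaries: routes identify tasks

We first show that a complete route nearly determines the task.

**Theorem 4.1 (Routes identify tasks).** *Fix a $\delta$-admissible architecture and an integer $L>(1+\delta)\alpha$. For all but a $2^{-\delta RC}$ fraction of datasets, every fitting weight setting has the following property. Each route can be given a list of fewer than $L$ tasks, so that the list of $A(r,x)$ contains $r$ except on a fraction of prompts at most*
$$2\delta+\frac{4\delta L}{L-(1+\delta)\alpha}.$$

For $\alpha<2$ and small $\delta$, the route determines the task on almost all prompts. The main results describe the behavior of individual experts.

### 4.2 Main results: the specialization law

**Theorem 4.2 (Specialization is forced).** *Fix a $\delta$-admissible architecture and numbers $\varphi,h\ge0$, and put $\xi=12\alpha\delta$. Suppose that more than a $2^{-\delta RC}$ fraction of datasets have a fitting weight setting with $\varphi_{\delta^3}(w)\le\varphi$ and $h(w)\ge h$. Then $h\le\alpha-1+\xi$, and*
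$$\varphi\ \ge\ 1-\xi-\sqrt{(\alpha-1-h+\xi)(\lambda-1+\xi)} .$$

If a pair $(\varphi,h)$ violates these inequalities, then for almost every dataset no weight setting achieves it. The conclusion therefore holds for every training algorithm. The error $\xi$ does not depend on the depth or on $k$.

**Theorem 4.3 (The law is exact).** *Let $\alpha,\lambda>1$, $0\le\varphi<1$ and $h\ge0$ satisfy*
$$(1-\varphi)^2<(\alpha-1-h)(\lambda-1).$$
*Let $R$ be sufficiently large, and then let $d$ and $Q$ be sufficiently large, with $Q$ a power of two. Take prompts consisting of a subject token followed by a relation token. There is a transformer with the following properties.*

- *It has one layer, consisting of softmax attention and an MoE block. The block sums the outputs of the ReLU experts chosen by a linear top-$k$ router.*
- *It has $E=R^{O(\log R)}$ experts and budgets $\alpha,\lambda$. Only the output weights and biases of the experts depend on the dataset, so $S=0$.*
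- *For every dataset in $\mathcal L_{d,Q}^R$, some weight setting answers every prompt correctly, with $h(w)\ge h$ and $\varphi_\tau(w)\le\varphi$ for all $\tau>1/R$.*
- *Each expert either serves a single task or has the same firing rate on all tasks. If $\varphi=0$, all experts are of the second kind.*

The number of experts does not depend on $d$ or $Q$. By Lemma A.1, for every fixed $\delta$ these transformers are $\delta$-admissible once $R$, and then $d$ and $Q$, are large. The two theorems thus apply to the same models. Letting $\delta\to0$, the least possible specialization at budgets $\alpha,\lambda>1$ is
$$\varphi^*(\alpha,\lambda)=\max\Big\{0,\ 1-\sqrt{(\alpha-1)(\lambda-1)}\Big\}.$$

One optimally sized expert per task is the corner $\alpha=\lambda=\varphi=1$. Nearly full specialization is forced as soon as *either* budget approaches $1$ while the other stays bounded.

The law also constrains models for which $\varphi^*=0$. Independent uniform routing would have $h\approx kB/C$, whereas an accurate model has $h\le kB/C-1$, up to the error term. Paths must therefore concentrate at all constant budgets, even when no single expert reveals anything about the task.

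### 4.3 Models with few active experts

Theorem 4.3 uses many small experts. This cannot be avoided.

**Theorem 4.4 (Coarse experts specialize).** *Fix a $\delta$-admissible architecture and let $0<\tau\le\delta^3(\delta/\lambda)^k/k$. For all but a $2^{-\delta RC}$ fraction of datasets, every fitting weight setting has $\varphi_\tau(w)\ge1-11\alpha\delta$.*

So at constant budgets and small constant $\delta$, firing rates that do not depend on the task require $k=\Omega(\log R)$.

## 5 Proofs of key results

Fix a dataset and a weight setting. For $P\subseteq[E]$, let $g_{r,P}(x)$ be the output on $(r,x)$ if $A(r,x)\subseteq P$, and $\bot$ otherwise. This function is determined by $r$, $P$, $w_0$ and $w_P=(w_e)_{e\in P}$, since we can run the model until it requests an expert outside $P$.

We say that $P$ *covers* $r$ if $g_{r,P}$ agrees with $\theta_r$ on at least $\delta(E+1)^{-k}|X|$ subjects. In that case $w_0$ and $w_P$ confine $\theta_r$ to a list of at most $2^{\delta C}$ rules, and every superset of $P$ also covers $r$. A prompt $(r,x)$ is *regular* if its route covers $r$.

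**Lemma 5.1.** *Under a fitting weight setting, at most a $2\delta$ fraction of prompts are irregular.*

*Proof.* There are at most $(E+1)^k$ routes. A route that does not cover $r$ is used by fewer than $\delta(E+1)^{-k}|X|$ correctly answered prompts of task $r$. So correct irregular prompts make up at most a $\delta$ fraction, as do incorrect prompts. ∎

The next lemma is proved by counting in the Appendix.

**Lemma 5.2.** *For all but a $2^{-\delta RC}$ fraction of datasets, under every weight setting, every $P\subseteq[E]$ covers at most $(1+\delta)|P|B/C+4\delta R$ tasks.*

We call an expert a *hub* if its load exceeds $1/\delta$. The loads sum to at most $Rk$, so there are at most $\delta Rk$ hubs.

### 5.1 Proof of Theorem 4.1

While some route covers at least $L$ of the remaining tasks, select it and remove those tasks. Suppose that $U$ tasks are removed in total. They are covered by the union of the selected routes, which has at most $kU/L$ experts. Lemma 5.2 gives $U\le(1+\delta)\alpha U/L+4\delta R$, and hence
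$$\frac UR\le\frac{4\delta L}{L-(1+\delta)\alpha}.$$
Give each route the list of remaining tasks that it covers. Each list has fewer than $L$ members, and it contains the correct task on every regular prompt of a remaining task. Lemma 5.1 completes the proof. ∎

### 5.2 Proof of Theorem 4.2

We first shrink each route to a *core*, replacing its freely chosen experts by experts from a small random pool. We then bound the information that the cores can deliver. An unspecialized expert cannot both hold much new information and be very useful to the tasks that read it, and the law quantifies this conflict.

Let the pool $P_0\subseteq[E]$ contain each expert independently with probability $\rho=\delta/\lambda$.

**Lemma 5.3 (Cores).** *Let $A$ be a random set of at most $k$ experts, independent of $P_0$. Using fresh randomness, draw $A'$ from the conditional law of $A$ given $A\cup P_0$, and put $F=A\cap A'$. Then $A'$ has the same law as $A$, $A'\subseteq F\cup P_0$, and*
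$$\mathbb E|F|\le(1+\delta)\frac{\alpha C}{B}-\frac{H(A)}{\log R}.$$

*Proof.* By construction, $A'$ has the law of $A$ and lies in $A\cup P_0$. This gives the first two claims.

Given $A$, the set $A\cup P_0$ has the law of $P_0$ conditioned to contain $A$. Its relative entropy with respect to the law of $P_0$ is $|A|\log(1/\rho)$. Hence
$$I(A;A')\le I(A;A\cup P_0)\le k\log(1/\rho).$$

Let $D=A'\setminus A$. Comparing the law of $D$ with the distribution on subsets proportional to $(\lambda R)^{-|D|}$ gives
$$H(D)\le\mathbb E|D|\log(\lambda R)+E\log\Big(1+\frac1{\lambda R}\Big)\le(k-\mathbb E|F|)\log R+k\log\lambda+\frac{2C}B .$$
Also $H(F\mid A)\le k$. Since $H(A)=H(A')\le I(A;A')+H(F\mid A)+H(D)$, we obtain
$$H(A)\le(k-\mathbb E|F|)\log R+\frac{\alpha C}{B}\log\frac{8\lambda^2}{\delta}.$$
The last logarithm is at most $\delta\log R$, and $k\le\alpha C/B$. ∎

**Sampling the cores.** Let $\theta$ be uniform on the datasets in the hypothesis, so that $H(\theta)\ge(1-\delta)RC$. Choose one qualifying weight setting for each of them, and write $(W_0,\dots,W_E)$ for the resulting random weights. Draw $P_0$ independently of $\theta$.

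For each task $r$, draw $n=\lceil\delta^{-2}\rceil$ independent subjects. Conditionally on $\theta$, apply Lemma 5.3 to each of their routes, using the same pool throughout. This gives $n$ cores for each task. A core $F$ of task $r$ is *valid* if $F\cup P_0$ covers $r$. Let $\iota$ be the fraction of all cores that are invalid, and let $q_r(e)$ be the fraction of the cores of task $r$ that contain $e$. Lemmas 5.1 and 5.3 give
$$\mathbb E\,\iota\le2\delta,\qquad\frac{B}{RC}\,\mathbb E\sum_{r,e}q_r(e)\le\alpha-h+\alpha\delta.\tag{1}$$

Split the use of each expert into a concentrated part and a diffuse part:
$$\sigma_e=\sum_{r:\,q_r(e)>\delta}q_r(e),\qquad\pi_e=\sum_{r:\,q_r(e)\le\delta}q_r(e),\qquad\bar\sigma_e=\min(1,\sigma_e).$$
We claim that
$$\frac B{RC}\,\mathbb E\sum_e\bar\sigma_e\le\varphi+3\alpha\delta.\tag{2}$$

To see this, fix $\theta$. The hubs contribute at most $\delta Rk$ to the sum. Each core lies in its sampled route, so $nq_r(e)$ is at most a binomial variable with parameters $n$ and $p=p_r(e)$. If $e$ is not a hub and $p\ge\delta^2$, then $e$ is $\delta^3$-specialized for $r$. Such pairs contribute at most $\varphi RC/B$ in expectation. If $p<\delta^2$, the expected contribution of the pair is at most
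$$\mathbb E[q_r(e)^2]/\delta\le(p^2+p/n)/\delta\le2\delta p,$$
and these contributions total at most $2\delta Rk$. This proves (2).

Let $V$ consist of $P_0$, $W_0$, $W_{P_0}$, all the cores, and the bits recording which cores are valid. The cores and these bits have entropy at most $Rnk\log(2E+2)\le2\alpha\delta RC$. Given $P_0$, the weights $W_{P_0}$ have entropy at most $\rho EB\le\delta RC$. Since $P_0$ is independent of $\theta$ and $S\le\delta RC$,
$$H(\theta\mid V)\ge(1-3\delta-2\alpha\delta)RC.\tag{3}$$

**An inequality for each suffix of the experts.** Condition on a value of $V$. Up to and including (6), all entropies refer to this conditional law. The cores, their validity, and the numbers $q_r(e),\sigma_e,\pi_e,\iota$ are now fixed.

Renumber the experts so that those with $\sigma_e\ge1$ come first, followed by the others in decreasing order of $\pi_e$. Write $W_{\le j}=(W_1,\dots,W_j)$, and put
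$$u_e=H(W_e\mid W_{<e})\le B,\qquad\omega=H(\theta\mid W_{\le E}).$$

Fix $0\le j\le E$. Let $F$ be a valid core of task $r$, and let $F'=\{e\in F:e>j\}$. Validity gives $H(\theta_r\mid W_F)\le\delta C$. Therefore
$$\begin{aligned}H(\theta_r\mid W_{\le j})&\le\delta C+H(W_{F'}\mid W_{\le j})-H(W_{F'}\mid W_{\le j},\theta_r)\\&\le\delta C+\sum_{e\in F'}\big(B-H(W_e\mid W_{<e},\theta_r)\big).\end{aligned}$$
The second line uses the chain rule and the fact that conditioning reduces entropy. The summands are nonnegative, so for an invalid core the final bound holds with $C$ in place of $\delta C$.

Average over the cores of task $r$, so that the summand for $e$ receives weight $q_r(e)$. When $q_r(e)>\delta$, bound the summand by $B$. Otherwise write it as
$$B-u_e+I(\theta_r;W_e\mid W_{<e}).$$
By the chain rule, these mutual informations sum over $e$ to at most $C$. Their weights are at most $\delta$, so together they contribute at most $\delta C$. Summing over tasks, with $\kappa=(2\delta+\iota)RC$, we get
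$$\sum_rH(\theta_r\mid W_{\le j})\le\kappa+\sum_{e>j}\big(\sigma_eB+\pi_e(B-u_e)\big).$$

The left side is at least $H(\theta\mid W_{\le j})$. This equals $\omega+\sum_{e>j}u_e$, because the weights are functions of $\theta$. Hence, for every $0\le j\le E$,
$$\sum_{e>j}\big((1+\pi_e)u_e-(\pi_e+\sigma_e)B\big)\le\kappa-\omega.\tag{4}$$
The case $j=E$ shows that $\kappa-\omega\ge0$.

**Combining the inequalities.** Set $y_0=0$. For $e\ge1$, set $y_e=0$ if $\sigma_e\ge1$, and $y_e=1/(1+\pi_e)$ otherwise. Our ordering makes this sequence nondecreasing, and $y_E\le1$. Multiply (4) by $y_{j+1}-y_j$ and sum over $0\le j<E$ to obtain
$$\sum_{e:\,\sigma_e<1}\Big(u_e-\frac{\pi_e+\sigma_e}{1+\pi_e}B\Big)\le\kappa-\omega .$$
Using $u_e\le B$ for the other experts gives
$$H(\theta)=\omega+\sum_eu_e\le\kappa+B\sum_e\frac{\pi_e+\bar\sigma_e}{1+\pi_e}.\tag{5}$$

For all $a,\sigma\in[0,1]$ and $\pi\ge0$,
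$$\frac{\pi+\sigma}{1+\pi}\le a^2+(1-a)^2(\pi+\sigma)+2a(1-a)\sigma .$$
Both sides are affine in $\sigma$, so it suffices to check the endpoints. At $\sigma=1$ the inequality reads $1\le1+(1-a)^2\pi$. At $\sigma=0$ it holds because $a^2+(1-a)^2\pi$ has minimum value $\pi/(1+\pi)$. Substituting in (5),
$$\frac{H(\theta)}{RC}\le2\delta+\iota+a^2\lambda+(1-a)^2\frac B{RC}\sum_{r,e}q_r(e)+2a(1-a)\frac B{RC}\sum_e\bar\sigma_e.\tag{6}$$

**Removing the conditioning.** Average (6) over $V$ and apply (1), (2) and (3). The error terms total at most $7\delta+4.5\alpha\delta\le\xi$. So for every $a\in[0,1]$,
$$1-\xi\le a^2\lambda+(1-a)^2(\alpha-h)+2a(1-a)\varphi .$$
Taking $a=0$ gives $h\le\alpha-1+\xi$. For $0<a<1$, put $z=a/(1-a)$ and rearrange:
$$2(1-\xi-\varphi)\le z(\lambda-1+\xi)+z^{-1}(\alpha-1-h+\xi).$$
Taking the infimum over $z>0$ proves the theorem. ∎

### 5.3 Proof of Theorem 4.3

We store a $\varphi$ fraction of each task in dedicated experts. The rest is stored in experts that mix all tasks, arranged so that the other tasks cancel along each route. Idle experts supply the route entropy.

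**Choice of parameters.** Put $\psi=1-\varphi$. By hypothesis, we can choose $h'>h$, $\nu>0$ and $0<\epsilon<1$ with
$$1+\psi(\nu+\epsilon)<\lambda,\qquad1+\psi(1+\epsilon)/\nu+h'<\alpha.\tag{7}$$
Let $s=\lceil2\log R\rceil$, $\ell=\lceil8s/\epsilon\rceil$ and $n=s\ell$. There are sets $I_1,\dots,I_R\subseteq[n]$ of size $s$ such that, for every $r$,
$$\sum_{r'\ne r}2^{|I_r\cap I_{r'}|}\le(1+\epsilon)R.\tag{8}$$

To find them, split $[n]$ into $s$ groups of size $\ell$. Draw $2R$ independent sets, each with one uniform element from every group. Two such sets satisfy $\mathbb E\,2^{|I\cap I'|}=(1+1/\ell)^s\le1+\epsilon/4$. By Markov's inequality, each set has $\sum_{r'\ne r}(2^{|I_r\cap I_{r'}|}-1)\le\epsilon R$ with probability at least $1/2$. Some outcome has $R$ such sets, and we keep these.

Now define
$$u=\Big\lceil\frac{2^s}{\nu R}\Big\rceil,\qquad t=\frac{2^s}u,\qquad N=\lceil t\rceil+\lfloor(1+\epsilon)R\rfloor .$$
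Let $m_0$ be the largest nonnegative integer with $m_0/(m_0+2^n)<\varphi$, or $0$ if $\varphi=0$. Put $m=m_0+2^n$ and $J=\lceil h'm\rceil$, and let $G$ be the largest power of two not exceeding $R/\log R$. As $R\to\infty$, we have $t/R\to\nu$ and $m_0/m\to\varphi$.

**Construction of the experts.** Let $M_r$ be the matrix of task $r$, and let $b=\lceil d/m\rceil$. After padding with zeros, split $M_r$ into $m$ blocks of $b$ columns. Split $x$ into corresponding blocks, so that
$$M_rx=\sum_jM_{r,j}\,x^{(j)} .$$
We index the blocks by $j\in[m_0]\sqcup\{0,1\}^n$. Each expert holds a $d\times b$ matrix $W_e$, of one of three kinds.

- A *dedicated* expert holds $M_{r,j}$, for one $r\in[R]$ and $j\in[m_0]$.
- A *mixed* expert is indexed by $i\in[N]$ and a point $z\in\{0,1\}^n$. It holds
$$W_{i,z}=\sum_{r=1}^R\ \sum_{z':\ z'=z\text{ outside }I_r}a_{i,z,r,z'}\,M_{r,z'},$$
with positive integer coefficients chosen below.
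- An *idle* expert holds the zero matrix. There are $J$ groups of $G$ idle experts.

**Construction of the routes.** Read the restriction $z|_{I_r}$ as an integer modulo $2^s$. For each residue $c$, let
$$Z_{r,c}=\big\{z:\ z|_{I_r}\in\{c,c+1,\dots,c+u-1\}\big\}.$$
The *label* of a subject is $c=x_1\bmod2^s$. The route of $(r,x)$ consists of the dedicated experts of $r$, all mixed experts at points of $Z_{r,c}$, and idle expert number $x_{1+j}\bmod G$ from each group $j\in[J]$.

For large $d$ and $Q$, these residues are independent and uniform. Each mixed expert then fires with probability $1/t$ on every task, and each idle expert with probability $1/G$. The route has entropy at least $J\log G$ within each task. Every route has exactly $k$ experts, where
$$k=m_0+N2^n/t+J,\qquad E=Rm_0+N2^n+JG .$$
As $R\to\infty$, the ratios $E/(Rm)$ and $k/m$ tend to the two left sides of (7). So for large $R$,
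$$\frac E{Rm}<\lambda,\qquad\frac km<\alpha,\qquad\frac{J\log G}{m\log R}>h.\tag{9}$$
Since $n=O(\log^2R)$, we have $E=R^{O(\log R)}$.

**Each route determines its task.** Fix $(r,c)$. Regard the mixed experts on the route as linear equations, whose unknowns are the blocks $M_{r',z'}$ occurring in them. We assign each unknown to a point of $Z_{r,c}$ whose equations contain it.

First take $r'=r$. Each subcube obtained by fixing the coordinates outside $I_r$ has $2^s$ points, of which $u$ lie in $Z_{r,c}$. The equations at each of these $u$ points contain all $2^s$ blocks of task $r$ indexed by the subcube. Divide these blocks evenly, giving at most $\lceil t\rceil$ to each point. In particular, every block $M_{r,z'}$ is among the unknowns.

Next take $r'\ne r$. If $M_{r',z'}$ occurs, then some $z\in Z_{r,c}$ agrees with $z'$ outside $I_{r'}$. Overwrite the coordinates of $z'$ in $I_r$ by those of $z$. The resulting point lies in $Z_{r,c}$ and differs from $z'$ only within $I_r\cap I_{r'}$, so its equations contain $M_{r',z'}$. Assign the unknown to it. Each point receives at most $2^{|I_r\cap I_{r'}|}$ unknowns of task $r'$.

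By (8), each point receives at most $N$ unknowns in total. We can therefore match the unknowns to distinct equations containing them. Treat the coefficients $a_{i,z,r,z'}$ as indeterminates. The matched equations form a square matrix whose nonzero entries are distinct indeterminates and whose diagonal has no zeros. Its determinant is thus a nonzero polynomial.

Choose positive integers at which the product of these determinants over all $(r,c)$ is nonzero. This choice does not depend on $d$, $Q$ or the dataset. Solving each system, and including the dedicated experts, gives rational numbers $D^{r,c}_{j,e}$ with $M_{r,j}=\sum_eD^{r,c}_{j,e}W_e$. They vanish unless $e$ is a dedicated or mixed expert on the route. Consequently
$$M_rx=\sum_{e\in A(r,x)}W_ev_e,\qquad v_e=\sum_jD^{r,c}_{j,e}\,x^{(j)}.\tag{10}$$

**Construction of the embedding and attention layers.** The embedding of a subject contains $x$, a constant $1$, its one-hot label and the indicator vector of its idle experts. The embedding of a relation token contains the one-hot task and a constant $1$, in separate coordinates. The residual stream also has a slot of width $b$ and a score coordinate for each expert, and $d$ output coordinates. All of these start at zero.

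Use one head for each pair $(r,c)$. At the relation token, its query is $\beta\,(\mathbf 1[\text{task}=r],\,1)$. The subject has key $(2\cdot\mathbf 1[\text{label}=c],\,-1)$, while the relation token has zero key and zero value. As $\beta\to\infty$, the one head matching both the task and the label attends to the subject. Every other head outputs zero.

The value and output matrices of head $(r,c)$ write each $v_e$ into its slot, and write the indicator vector of the route into the score coordinates. For fixed $(r,c)$, both are linear functions of the subject embedding that do not depend on the dataset.

**Construction of the router and output layer.** The router selects the $k$ largest score coordinates. Let $K=O_R(Q)$ be an integer bounding the absolute values of all entries of all $v_e$. Expert $e$ reads its slot and writes
$$W_e\,\mathrm{ReLU}(v_e+K\mathbf 1)-KW_e\mathbf 1=W_ev_e$$
into the output coordinates. By (10), the selected outputs sum to $y=M_rx$. The unembedding gives an object $y'$ the logit $\langle y',y\rangle-\|y'\|^2/2$, using the constant coordinate. This is uniquely maximized at $y'=y$.

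The choices of the router and of the output both have a positive margin, and there are finitely many prompts and datasets. A sufficiently large finite $\beta$ therefore gives the same routes and answers.

**Size of the experts.** The dataset enters only through $W_e$ and the bias $-KW_e\mathbf 1$. These have integer entries of size $O_R(Q)$ and $O_R(dQ^2)$ respectively. We may therefore take
$$B=db\big(\log Q+O_R(1)\big)+O_R\big(d\log(dQ)\big)=(1+o(1))\,C/m$$
as $d,Q\to\infty$. By (9), the budgets hold and $h(w)\ge h$. For $\tau>1/R$, only dedicated experts can be specialized. Hence $\varphi_\tau(w)\le m_0B/C\le\varphi$ for large $d$ and $Q$. ∎

## 6 Conclusion

For tasks governed by generalizing rules, the active and total sizes of an MoE model set a lower limit on its specialization, and this limit is exact for linear relations. Below the curve $(\alpha-1)(\lambda-1)=1$, accurate models have task-specialized experts. Above it, individual experts can fire independently of the task, but routes still concentrate and still nearly identify the task. This offers one explanation for finding clear structure in expert paths when single experts show little.

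## 7 Limitations

### 7.1 Scope of the model

The law is asymptotic. It concerns independent tasks of equal complexity, measures size in bits, and needs far more subjects than routes. The specialization level $\delta^3$ does not depend on $R$, but it is small. We ran no experiments, and we do not claim that current language models lie below the curve.

### 7.2 Training and granularity

Theorem 4.3 is an existence result, with frozen embeddings over a large vocabulary. It does not show that gradient descent finds unspecialized solutions. It also uses $R^{O(\log R)}$ active experts, while Theorem 4.4 shows only that $\Omega(\log R)$ are needed. We do not determine the least granularity at which the law is attained.

## A Appendix: Proofs

### A.1 Lemmas

**Lemma A.1.** *For $0<\eta\le1$, the family $\mathcal L_{d,Q}$ is $(\eta,\gamma)$-generalizing with $\gamma=2\log(2/\eta)/(d\log Q)$.*

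*Proof.* Let $j=\lfloor\log(2/\eta)/\log Q\rfloor$. If $j\ge d$, then $\gamma\ge2$ and there is nothing to prove. Otherwise put $s=d-j$.

An affine subspace of dimension $i$ contains at most $Q^i$ points of $X$, since it projects injectively onto some $i$ coordinates. In particular, a subspace of dimension less than $s$ contains at most $Q^{d-j-1}<\eta|X|/2$ subjects.

Fix $g$, and suppose that $M$ agrees with $g$ on at least $\eta|X|$ subjects. Choosing vectors one at a time, we find at least $(\eta|X|/2)^s$ linearly independent ordered $s$-tuples on which they agree. Conversely, agreement on a given independent $s$-tuple confines each row of $M$ to an affine subspace of dimension $j$. This leaves at most $Q^{jd}$ matrices. By double counting, the number of such $M$ is at most
$$(2/\eta)^sQ^{jd}\le(2/\eta)^{2d}=2^{\gamma C}.\qquad∎$$

*Proof of Lemma 5.2.* Fix $P\subseteq[E]$ and $U\subseteq[R]$ with $|U|C>(1+\delta)|P|B+4\delta RC$. Suppose that $P$ covers all tasks in $U$ under some weight setting. Then the dataset is determined by $w_0$, $w_P$, a list index for each task in $U$, and the rules of the other tasks. The number of such datasets is at most
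$$2^{S+|P|B+\delta C|U|+C(R-|U|)}\le2^{(1-2\delta)RC-\delta|P|B}.$$
There are at most $2^R$ choices of $U$, and
$$\sum_P2^{-\delta|P|B}=(1+2^{-\delta B})^E\le\Big(1+\frac1{2E+2}\Big)^E\le2 .$$
Admissibility gives $R+1\le\delta RC$. So at most $2^{(1-\delta)RC}$ datasets are exceptional. ∎

### A.2 Proof of Theorem 4.4

Fix a dataset satisfying Lemma 5.2 and a fitting weight setting, and write $\varphi=\varphi_\tau(w)$. Draw the pool $P_0$ with density $\rho=\delta/\lambda$ as before. We construct a small set of experts that covers many tasks.

**Cheap prompts.** Define the *cost* of a regular prompt $(r,x)$ to be $B$ times the number of experts on its route that are $\tau$-specialized for $r$. An irregular prompt has cost $C$. Let $\mu_r$ be the mean cost on task $r$. By Lemma 5.1,
$$\sum_r\mu_r\le(\varphi+2\delta)RC .$$
Discard task $r$ if $\mu_r+\delta C\ge C$. For any other task, call a prompt *cheap* if its cost is at most $\mu_r+\delta C$. Cheap prompts are regular. By Markov's inequality, they form at least a $\delta$ fraction of the task's prompts.

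**Finding a route in the pool.** Call $e$ *rare* for $r$ if $p_r(e)<\tau/\delta$. An expert that is neither rare nor a hub is $\tau$-specialized for $r$.

A prompt shares a rare expert with at most a $k\tau/\delta$ fraction of the prompts of its task. We can therefore greedily choose $\lceil\delta^2/(k\tau)\rceil\ge\rho^{-k}/\delta$ cheap prompts whose sets of rare experts are pairwise disjoint. A prompt with no rare experts may be chosen repeatedly.

These sets lie in $P_0$ independently, each with probability at least $\rho^k$. The probability that none does is at most $\exp(-1/\delta)\le\delta$, and in that event we discard the task. Otherwise we select one of these prompts whose rare experts all lie in $P_0$.

**Counting.** Let $P$ consist of $P_0$, the hubs, and, for each selected prompt, the experts on its route that are specialized for its task. Then $P$ contains every selected route, so it covers every task that was not discarded. Let $\Delta$ be the number of discarded tasks. We have
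$$\begin{aligned}\mathbb E\big[\,|P|B+\Delta C\,\big]&\le\rho EB+\delta RkB+\sum_r(\mu_r+\delta C)+\delta RC\\&\le(\varphi+5\delta+\alpha\delta)RC .\end{aligned}$$
For every outcome, Lemma 5.2 gives $(R-\Delta)C\le(1+\delta)|P|B+4\delta RC$. Hence
$$|P|B+\Delta C\ge\frac{1-4\delta}{1+\delta}RC\ge(1-5\delta)RC .$$
Combining the two bounds gives $\varphi\ge1-10\delta-\alpha\delta\ge1-11\alpha\delta$. ∎
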